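\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\En{\mathcal{E}}
\def\trel{t_{\mathrm{rel}}}

\title[Random Local Search on Symmetric Networks]{Load Balancing via Random Local Search on Closed and Open Symmetric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under {\it Random Local Search (RLS)}, each client of a system of parallel servers samples another server from time to time, and moves there unless her service rate would drop. The time RLS takes to balance the load is known when every server can be sampled from every other. We consider $m$ identical servers linked by an arbitrary connected network, with symmetric sampling rates of total at most one per client and conductance $\Phi$.

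In closed systems with $n$ clients, where $m$ divides $n$, we determine the worst-case expected time to perfect balance on every network, up to a factor polylogarithmic in $m/\Phi$. For large $n$ this time is $1/\Phi$ up to a factor $O(\log m)$, and so it can be quadratically smaller than the relaxation time that governs diffusion. Its exact order is $\log m+m^2/n$ on all expanders, and $m^{1/d}+m^2/n$ on tori of fixed dimension $d\ge3$. The upper bounds hold for all $n\ge m$. In open systems with Poisson arrivals, exponential service requirements and load $\rho\in[3/4,1)$, the mean sojourn time for the worst arrival pattern is of order $1/(m(1-\rho))+1/\Phi$, up to a logarithmic factor in the second term. With load-oblivious migration it is at least of the order of the relaxation time.
\end{abstract}

\maketitle

\section{Introduction}

In many resource sharing systems, a client learns the load of a server only by trying it. Ganesh, Lilienthal, Manjunath, Prouti\`ere and Simatos \cite{GLMPS} studied two strategies for this situation. Under {\it Random Local Search (RLS)}, a client samples servers at random and uses the observed load to decide whether to move. Under the {\it Random Load-Oblivious (RLO)} strategy, she always moves. For $n$ clients and $m$ identical servers, they bounded the time RLS takes to reach perfect balance. Berenbrink, Kling, Liaw and Mehrabian \cite{BKLM} later obtained the tight bound $O(\log m+m^2/n)$. For open systems, the experiments of \cite{GLMPS} suggest that RLS gains little over RLO, even when all clients enter at one server.

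These results on RLS assume that any server can be sampled from any other. A client can often reach only a few neighboring cells, channels or machines, and \cite{GLMPS} ends by asking for the balancing time when migrations follow a graph. The known bounds for selfish load balancing on graphs \cite{BHS,AB} concern protocols that imitate diffusion. They are at least of the order of the relaxation time of the random walk, which is $L^2$ on a torus of side $L$.

We show that RLS is not subject to this limit. The flow that it sends across an edge is proportional to the larger of the two loads, however small their difference. A crowded region therefore drains at the full capacity of its boundary, and the relevant quantity is the conductance $\Phi$ of the network. The difficulty is that this picture fails once neighboring loads differ by at most one. The state may then be far from balanced although no single move improves it, and further progress relies on fluctuations. A sharp answer has to cover both effects, and all the regimes in between.

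We assume throughout that the servers are identical, and that the sampling rates are symmetric with total at most one per client. We obtain the following results.
\begin{itemize}
\item {\it Closed systems.} We use the version of RLS in \cite{BKLM}, in which a client accepts a move that leaves her rate unchanged. Let $p=n/m$ be an integer. On every connected network, the worst-case expected time to perfect balance is
\[
\frac1{\gamma_p}+\frac Mp
\]
up to a factor polylogarithmic in $m/\Phi$. Here $M$ is the meeting time of two random walks, and $\gamma_p$ is an explicit isoperimetric constant, of order $\Phi$ once $p\ge1/\Phi$. A second upper bound gives the exact order $\log m+m^2/n$ on every expander, so the theorem of \cite{BKLM} holds with a bounded number of neighbors per server. It also gives the exact order $L+m^2/n$ on tori of fixed dimension $d\ge3$. For clients who insist on a strict improvement, as in \cite{GLMPS}, we bound the time to a Nash equilibrium. On tori this bound is $O(L)$ for large $n$.
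\item {\it Open systems.} With Poisson arrivals and exponential service requirements, both versions of RLS are stable on every connected network at every load $\rho<1$. For $\rho\ge3/4$, the mean sojourn time for the worst arrival pattern is of order $1/(m(1-\rho))+1/\Phi$, up to a logarithmic factor in the second term. Under RLO it is at least of the order of the relaxation time. On a torus at such a fixed load, this is $O(L\log L)$ against $\Omega(L^2)$. Load awareness can thus be worth a polynomial factor when migrations are local.
\end{itemize}

Section 2 defines the model and the network parameters. Closed and open systems are treated in Sections 3 and 4. Section 5 discusses earlier work, and Section 6 lists what remains open.

\section{Model description and notation}

There are $m\ge2$ Processor Sharing servers of unit capacity. The load $N_i(t)$ is the number of clients at server $i$ at time $t$, and $\|N\|=\sum_iN_i$. A {\it network} is a family of rates $q_{ij}=q_{ji}\ge0$, $i\ne j$, such that $\sum_{j\neq i}q_{ij}\le1$ for all $i$ and the edges $\{i,j\}$ with $q_{ij}>0$ form a connected graph. A connected graph of maximum degree $\Delta$ is viewed as a network by giving each edge the rate $1/\Delta$. Each client at $i$ samples $j$ at rate $q_{ij}$, and then acts as follows.
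\begin{itemize}
\item {\it RLS.} She moves if $N_j+1\le N_i$.
\item {\it Strict RLS.} She moves if $N_j+1<N_i$.
\item {\it RLO.} She always moves.
\end{itemize}
On the complete graph, the first two rules give the same process up to a relabeling of the servers. On other networks, strict RLS stops as soon as neighboring loads differ by at most one. These states are the Nash equilibria, and they need not be balanced.

The letters $c$ and $C$ denote positive universal constants that may change from line to line. Sums over $\{i,j\}$ are over edges, and $Q(A,B)=\sum_{i\in A,j\in B}q_{ij}$ for disjoint sets $A,B$.

\medskip\noindent{\bf Conductance.} For $v\ge1$ let
\[
\phi(v)=\min_{1\le|S|\le\min(v,m/2)}\frac{Q(S,S^c)}{|S|},\qquad \Phi=\phi(m),\qquad
\Lambda=\sum_{0\le a\le\log_2m}\frac1{\phi(2^a)} .
\]
Then $\Phi\le\phi(v)\le1$ and $1/\Phi\le\Lambda\le(1+\log_2m)/\Phi$. We put $\ell=\lceil\log_2(64m/\Phi^2)\rceil$. For graphs, $\ell=O(\log m)$.

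\medskip\noindent{\bf Random walks.} Let $Q$ be the generator with off-diagonal entries $q_{ij}$, and let $P_t=e^{tQ}$. We write $\trel$ for the inverse spectral gap and $H$ for the largest mean hitting time. The following facts are standard \cite{AF,LP}:
\begin{gather}
\frac1{2\Phi}\le\trel\le\frac2{\Phi^2},\qquad \Big|P_t(i,j)-\frac1m\Big|\le e^{-t/\trel},\qquad H\le2m\,\trel,\label{eq:rw1}\\
P_t(i,i)\ge\frac1m,\qquad\int_0^\infty\Big(P_t(i,i)-\frac1m\Big)dt\le\frac Hm.\label{eq:rw2}
\end{gather}
Two independent walks with generator $Q$, killed when they meet, have a symmetric generator on the ordered pairs of distinct servers. We denote its largest eigenvalue by $-1/M$, and call $M$ the (quasi-stationary) {\it meeting time}. A constant test function gives $M\ge(m-1)/2$.

\medskip\noindent{\bf The constant $\gamma_r$.} For $r\ge1$ define
\[
\En_r(f)=\sum_{\{i,j\}}q_{ij}\min\big(|f_i-f_j|,\ r|f_i-f_j|^2\big),\qquad \gamma_r=\min\frac{\En_r(f)}{|S|}.
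\]
The minimum is over disjoint sets $S,R$ with $S\ne\emptyset$ and $|R|\ge m/2$, and over $f\in[0,1]^m$ equal to $1$ on $S$ and to $0$ on $R$. The energy $\En_1$ is the usual Dirichlet form on such functions, while for large $r$ the energy $\En_r$ measures the size of a cut.

\begin{lemma}\label{lem:gamma}
The function $\gamma_r$ is nondecreasing, $\gamma_r/r$ is nonincreasing, and
$\frac18\min(\Phi,r\Phi^2)\le\gamma_r\le\Phi$.
\end{lemma}

\begin{proof}
The monotonicity is clear, and indicator functions give the upper bound. An admissible $f$ is positive on at most $m/2$ servers. Integrating over the level sets of $f^2$ gives
\[
\Phi\sum_if_i^2\le\sum_{\{i,j\}}q_{ij}|f_i-f_j|(f_i+f_j)\le2\En_r(f)+\Big(\frac2r\,\En_r(f)\sum_if_i^2\Big)^{1/2}.
\]
Here we used $f_i+f_j\le2$ on the edges with $|f_i-f_j|>1/r$, and the Cauchy--Schwarz inequality on the others. One of the last two terms is at least half of the left-hand side, and $\sum_if_i^2\ge|S|$.
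\end{proof}

\section{Closed systems}

In this section there are $n\ge m$ clients, and $p=n/m$. A state is {\it balanced} if any two loads differ by at most one. Let $\tau$ be the first time at which the state is balanced under RLS, and let $T$ be the maximum of $\E[\tau]$ over the initial states.

\subsection{Time to reach balance}

\begin{theorem}\label{th:all}
On every network and for all $n\ge m$,
\[
T\le C\ell^5\Big(\frac1{\gamma_p}+\frac Mp\Big).
\]
If $m$ divides $n$, then $T\ge\max\big(1/(10\gamma_p),\,M/(p+1)\big)$.
\end{theorem}

\begin{theorem}\label{th:sharp}
On every network and for all $n\ge m$,
\[
T\le C\Big(\Lambda+\frac{H+\ell^5\Phi^{-2}}p\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume that $m$ divides $n$.
\begin{enumerate}
\item[(i)] If $p\ge(m+\ell^5)/\Phi$, then $c/\Phi\le T\le C\log(m)/\Phi$.
\item[(ii)] On any family of networks with $\Phi$ bounded away from zero, $T=\Theta(\log m+m^2/n)$.
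\item[(iii)] On the torus $(\Z/L\Z)^d$ with $d\ge3$ fixed, $T=\Theta(L+m^2/n)$. For $d=1,2$, $T=\Theta(L)$ if $p\ge L\log^5L$.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{th:strict}
Let $q_*$ be the smallest positive rate. For all $n\ge m$ and from any state, strict RLS reaches a Nash equilibrium in expected time at most $C\big(\Lambda+m/(p\,\Phi^2q_*)\big)$.
\end{theorem}

\noindent\emph{Remarks}
\begin{enumerate}
\item If $m$ divides $n$, every strategy that moves clients only to sampled servers of smaller load needs time $1/(2\Phi)$ in the worst case. Take a set $S$ attaining $\Phi$, and start with load $2p$ on $S$ and at most $2p$ elsewhere. Then $p|S|$ clients must leave $S$, and they do so at rate at most $2pQ(S,S^c)$. In the regime of (i), RLS is therefore optimal among these strategies up to a factor $O(\log m)$.
\item Theorem \ref{th:strict} gives $O(m+m^3/p)$ on the ring and $O(\sqrt m+m^2/p)$ on the two-dimensional torus. The corresponding bounds for the protocol of \cite{AB} are $O(m^3)$ and $O(m^2)$ rounds. Each client samples once per round there, so a round corresponds to one unit of our time.
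\end{enumerate}

\subsection{Proofs}

We cut the load profile into horizontal levels, and group consecutive levels of similar size into bands. A steep band makes immediate progress, at a rate given by the conductance. For the other bands we embed random walks in each level, and show that progress is made whenever these walks meet.

\subsubsection{Levels and bands}

For an integer $k\ge0$, called a {\it level}, let $A_k=\{i:N_i>k\}$ and $B_k=\{i:N_i<k\}$. The overflow and underflow at level $k$ are
\[
O_k=\sum_i(N_i-k)^+=\sum_{l\ge k}|A_l|,\qquad U_k=\sum_i(k-N_i)^+=\sum_{l\le k}|B_l|.
\]
Let $E_k=\min(O_k,U_k)$. Since $O_k-U_k=m(p-k)$, this is $O_k$ for $k\ge p$ and $U_k$ for $k\le p$. Our potential is
\[
\Psi=\sum_{k\ge1}E_k .
\]
It is an integer between $0$ and $n^2$, and it vanishes exactly at the balanced states. Keeping only the levels $k\le p$ gives
\begin{equation}\label{eq:low}
\Psi\ge\frac12\sum_i\big((p-1-N_i)^+\big)^2 .
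\end{equation}

A move from $i$ to $j$ {\it crosses} level $k$ if $N_i>k>N_j$ just before it. Such a move lowers $O_k$, $U_k$ and $E_k$ by one, and all other RLS moves leave them unchanged. Hence $\Psi(0)-\Psi(t)=\sum_kX_k(t)$, where $X_k(t)$ counts the crossings of level $k$ up to time $t$. Under both versions of RLS, level $k$ is crossed at rate at least $kQ(A_k,B_k)$.

Fix a state. Let $\kappa$ be a median load, so that $|A_\kappa|,|B_\kappa|\le m/2$, and let $z_k=\min(|A_k|,|B_k|)$. For $k>\kappa$ we have $z_k=|A_k|$ and $|B_k|\ge m/2$. For $k<\kappa$ we have $z_k=|B_k|$ and $|A_k|\ge m/2$. For each $v\in\{1,2,4,\dots\}$, split the set
\[
\{k>p/4:\ v\le z_k<2v\}
\]
according to whether $k<\kappa$, $k=\kappa$ or $k>\kappa$. The nonempty parts are intervals, which we call {\it bands} of {\it width} $v$. There are at most three bands of each width, and $v\le m/2$. The band $\{\kappa\}$, if present, is the {\it median band}.

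The {\it height} $h$ of a band is its number of levels, and its {\it weight} is $vh^2$. Its {\it upper half} consists of its top $\lceil h/2\rceil$ levels. These levels exceed both $p/4$ and $h/2$, so they are at least $(p+h)/6$.

\begin{lemma}\label{lem:bands}
Every band satisfies $vh\le n$ and $vh^2\le4\Psi$. The total weight of the bands is at least $c\Psi$.
\end{lemma}

\begin{proof}
The first bound follows from $\sum_k|A_k|\le n$. The $a$-th level of a band has $U_k\ge av$ and $O_k\ge(h+1-a)v$. Summing the minimum over $a$ gives the second bound.

For the last claim, put
\[
\Sigma=\sum_{k>\kappa}O_k+\sum_{k<\kappa}U_k=\sum_{l\ge1}|l-\kappa|\,z_l .
\]
Since $O_\kappa\le|A_\kappa|+\Sigma$ and $U_\kappa\le|B_\kappa|+\Sigma$, we have $E_\kappa\le z_\kappa+\Sigma$. As $z$ is monotone on each side of $\kappa$,
\begin{equation}\label{eq:minsum}
\Psi\le z_\kappa+2\Sigma\le2\sum_{k,l\ge1}\min(z_k,z_l).
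\end{equation}

We next remove the low levels. Let $k_0=\lfloor p/4\rfloor$ and $\tilde N_i=\max(N_i,k_0)$, and mark the quantities attached to $\tilde N$ with a tilde. We claim that $\Psi\le3\tilde\Psi$. We may assume that $k_0\ge1$, so that $\tilde p\ge p\ge4$. For $k\ge\tilde p$ we have $E_k\le O_k\le\tilde E_k$. For $k<\tilde p$ we have $E_k\le U_k\le\tilde E_k+k_0|B_{k_0}|$. Thus $\Psi\le\tilde\Psi+|B_{k_0}|\tilde p^2/4$. By \eqref{eq:low}, $\tilde\Psi\ge|B_{k_0}|\tilde p^2/8$, and the claim follows.

Now $\tilde z_k=z_k$ for $k>p/4$, and $\tilde z_k=0$ otherwise. Applying \eqref{eq:minsum} to $\tilde N$ and summing over pairs of bands, we get
\[
\Psi\le12\sum hh'\min(v,v')\le6\sum(vh^2+v'h'^2)\Big(\frac{\min(v,v')}{\max(v,v')}\Big)^{1/2}.
\]
The widths are powers of two and each occurs at most three times. So the right-hand side is at most $C$ times the total weight.
\end{proof}

We say that a state has {\it speed at least} $\omega$ if, starting from it,
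\[
\E[\Psi(0)-\Psi(\sigma)]\ge\omega\,\E[\sigma]
\]
for some $\sigma$ that is either a positive constant or the time of the first move. In the rest of this section, $x$ denotes the power of two with $x\le\Psi<2x$. We will use the following principle.
\begin{equation}\label{eq:principle}
\parbox{0.82\textwidth}{If all states with $x\le\Psi<2x$ have speed at least $x/\theta$, then the expected time spent in these states is at most $2\theta$.}
\end{equation}
To see this, run the process for the time $\sigma$ attached to the current state, and repeat until $\Psi<x$. The total decrease of $\Psi$ is less than $2x$, and its mean is at least $x/\theta$ times the mean total duration.

\subsubsection{Steep bands}

A band is {\it steep} if $h\,\phi(2v)\ge12$. A state with $\Psi\ge1$ is {\it steep} if its steep bands carry at least a third of the total weight.

\begin{lemma}\label{lem:steep}
There is a universal constant $C_0$ such that every state with $\Psi>C_0m/\Phi^2$ is steep. Under both versions of RLS, the drift of $\Psi$ in a steep state is at most $-\max(c\,\Phi\Psi,\ x/\theta_x)$. Here the numbers $\theta_x$ do not depend on the state, and their sum over the powers of two $x\le n^2$ is at most $C\Lambda$.
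\end{lemma}

\begin{proof}
The bands that are not steep have $h<12/\Phi$, so their total weight is at most $Cm/\Phi^2$. With Lemma \ref{lem:bands}, this proves the first claim.

Consider a steep band above the median. Each of its levels satisfies
\[
Q(A_k,B_k)\ge Q(A_k,A_k^c)-|\{i:N_i=k\}|\ge v\phi(2v)-|\{i:N_i=k\}|.
\]
Sum this over the upper half of the band, leaving out the top level. The sets $\{i:N_i=k\}$ that occur are disjoint subsets of $A_l$, where $l$ is the bottom level, and $|A_l|<2v$. So the sum is at least $(h/2-1)v\phi(2v)-2v\ge hv\phi(2v)/4$. For a band below the median the same argument applies to the sets $B_k$, with $l$ the top level. The levels of a steep band are therefore crossed at total rate at least
\begin{equation}\label{eq:steeprate}
\tfrac1{24}\,vh^2\,(1+p/h)\,\phi(2v).
\end{equation}
In a steep state, the sum of these rates is at least $c\,\Phi\Psi$.

Since $vh^2\le n^2/v$, the bands with $v>C_1n^2/x$ have total weight at most $6x/C_1$. For a large enough universal $C_1$, the remaining steep bands still have total weight at least $cx$. Also $h\le3\sqrt{x/v}$ by Lemma \ref{lem:bands}. So by \eqref{eq:steeprate} the drift is at most $-x/\theta_x$, where
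\[
\theta_x=C\max\Big\{\frac{\min\big(1,\sqrt{x/(vp^2)}\big)}{\phi(2v)}:\ v\text{ a power of two},\ v\le\min\Big(\frac m2,\frac{C_1n^2}x\Big)\Big\}.
\]
If $x\ge mp^2$, then $\theta_x\le C/\phi(2C_1n^2/x)$, and $n^2/x$ runs through a geometric sequence of ratio two in $[1,m]$. These terms sum to at most $C\Lambda$. If $x<mp^2$, put $y=x/p^2<m$. Then
\[
\theta_x\le C\,\frac{\mathbf 1_{\{y\ge1\}}}{\phi(2y)}+C\sum_{y<v\le m/2}\frac{\sqrt{y/v}}{\phi(2v)},
\]
with $v$ a power of two. For fixed $v$, the sum of $\sqrt{y/v}$ over the values $y<v$ is bounded. These terms also sum to at most $C\Lambda$.
\end{proof}

\subsubsection{Random walks inside a level}

The next two lemmas use the moves that leave a client's rate unchanged. For the initial state, define
\[
D_k(s)=\sum_{i\in A_k,\ j\in B_k}P_s(i,j).
\]
Let $s_0=2\ell/\Phi^2$. By \eqref{eq:rw1}, $1/(2m)\le P_s(i,j)\le2/m$ for all $s\ge s_0$.

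\begin{lemma}\label{lem:level}
Let $k\ge1$ and $z=z_k\ge1$. Under RLS:
\begin{enumerate}
\item[(a)] $\E[X_k(s/(2k+1))]\ge D_k(s)/4$ for all $s>0$;
\item[(b)] $\E[X_k(\ell M/k)]\ge z/8$;
\item[(c)] $\E[X_k((s_0+H/z)/k)]\ge cz$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each edge $\{i,j\}$ a red Poisson clock of rate $(k+1)q_{ij}$ and a blue one of rate $kq_{ij}$, all independent. We generate the moves from $i$ to $j$, for $N_i>N_j$, as follows.
\begin{itemize}
\item If $N_i>k\ge N_j$, a client moves at each red ring. Additional moves occur at rate $(N_i-k-1)q_{ij}$.
\item If $N_i=k>N_j$, a client moves at each blue ring.
\item If both loads are above $k$ or both are below $k$, moves occur at rate $N_iq_{ij}$, separately from the clocks.
\end{itemize}
The total rate is $N_iq_{ij}$ in each case, so this is RLS.

Put one red token on each server of a subset of $A_k$, and one blue token on each server of a subset of $B_k$. When a clock rings, the tokens of its color at the two ends of the edge cross the edge. The two colors then form independent symmetric exclusion processes. A red token is a walk with generator $(k+1)Q$, and a blue token is a walk with generator $kQ$. A red token {\it dies} the first time it is outside the current set $A_k$, and a blue token dies the first time it is outside $B_k$. Dead tokens keep moving. When a red and a blue token share a server, at least one of them is dead.

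We check that an event on $\{i,j\}$, with $N_i\ge N_j$, kills no token unless $N_i>k>N_j$.
\begin{itemize}
\item If both loads are above $k$, or both are below $k$, this remains true after the event. If both equal $k$, there is no live token on the edge.
\item If $N_i>k=N_j$, the only possible live token is a red one at $i$. A red ring takes it to $j$ together with a client. An additional move requires $N_i\ge k+2$, and so leaves $i$ in $A_k$.
\item If $N_i=k>N_j$, the only possible live token is a blue one at $j$. A blue ring takes it to $i$ and lowers $N_i$ to $k-1$. There are no other moves.
\end{itemize}
If $N_i>k>N_j$, events occur at rate $(N_i+k)q_{ij}$, which is at most twice the rate of crossings on this edge. Each event kills at most two tokens. The number $K(t)$ of dead tokens therefore satisfies
\begin{equation}\label{eq:dead}
\E[K(t)]\le4\,\E[X_k(t)].
\end{equation}

(a) Put tokens on all of $A_k$ and $B_k$. At time $s/(2k+1)$, the expected number of servers holding both colors is $D_k(s)$. Each of them holds a dead token.

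(b) Use $z$ tokens of each color, matched in red-blue pairs. A pair killed at its meeting has a symmetric generator, whose Dirichlet form is at least $k$ times the one defining $M$. So the pair has not met by time $t$ with probability at most $me^{-kt/M}$. At $t=\ell M/k$ this is at most $1/2$, and $\E[K(t)]\ge z/2$.

(c) Again use $z$ tokens of each color. Let $w=H/(kz)$, and consider the time window $[s_0/k,\,s_0/k+w]$. For a token $\alpha$, let $G_\alpha$ be the time in the window during which it shares a server with a token of the other color. Let $G$ be the sum of $G_\alpha$ over the red tokens. Then $\E[G]\ge wz^2/(2m)$. Also, $G$ is at most the sum of $G_\alpha$ over the tokens that are dead at the end of the window. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
(\E[G])^2\le\E[K(s_0/k+w)]\sum_\alpha\E[G_\alpha^2].
\end{equation}

Let $\alpha$ be red, and let $\eta_t(i)$ indicate a blue token at $i$. In the window, $\E[\eta_t(i)]\le2z/m$. A symmetric exclusion process with a deterministic initial state satisfies $\E[\eta_t(i)\eta_t(i')]\le\E[\eta_t(i)]\,\E[\eta_t(i')]$ for $i\ne i'$ \cite[Chapter VIII, \S1]{Liggett}. Hence
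\[
\E[\eta_t(i)\eta_{t+u}(j)]=\sum_{i'}\E[\eta_t(i)\eta_t(i')]P_{ku}(i',j)\le\frac{2z}mP_{ku}(i,j)+\frac{4z^2}{m^2}.
\]
We average over the path of $\alpha$, which is independent of $\eta$, and use \eqref{eq:rw2}:
\begin{align*}
\E[G_\alpha^2]&\le\frac{4z^2w^2}{m^2}+\frac{4zw}m\max_i\int_0^wP_{(2k+1)u}(i,i)\,du\\
&\le\frac{4z^2w^2}{m^2}+\frac{4zw}m\cdot\frac{w+H/k}m\le\frac{12z^2w^2}{m^2}.
\end{align*}
The same bound holds for blue tokens. Now \eqref{eq:cs} gives $\E[K(s_0/k+w)]\ge z/96$. In all three cases we conclude by \eqref{eq:dead}.
\end{proof}

\subsubsection{Tall bands}

A band is {\it tall} if $h\ge10\ell$. In a tall band we use many levels at once, and this is where the energy $\En_r$ appears.

\begin{lemma}\label{lem:tall}
Under RLS, a state with a tall band of width $v$ and height $h$ has speed at least $c\,\ell^{-3}(p+h)\,hv\,\gamma_h$.
\end{lemma}

\begin{proof}
Choose levels $k_0<k_1<\dots<k_r$ in the upper half of the band, with $k_a-k_{a-1}=2\ell+1$ and $r=\lfloor(\lceil h/2\rceil-1)/(2\ell+1)\rfloor$. Then $\max(1,h/(15\ell))\le r\le h$. For $1\le a\le r$ let
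\[
V_a^-=\{i:N_i\le k_{a-1}\},\qquad V_a^+=\{i:N_i\ge k_a\}.
\]
The band lies on one side of the median. So one of the sets $V_1^-$, $V_r^+$ has at least $m/2$ elements, and the other has at least $v$. Let $f^a\in[0,1]^m$ minimize $\En_1$ among the functions equal to $0$ on $V_a^-$ and to $1$ on $V_a^+$. Either $f^a$ or $1-f^a$ is admissible for $\gamma_1$, so $\En_1(f^a)\ge\Phi^2/8$.

\smallskip
{\it Step 1: a lower bound on the energies.} Let $F=\sum_af^a$. At each server, at most one of the values $f^a_i$ lies strictly between $0$ and $1$. On each edge, all but two of the numbers $|f^a_i-f^a_j|$ therefore belong to $\{0,1\}$. If $y\ge1$ of them equal $1$, then $|F_i-F_j|\le y+2\le3y$. Otherwise at most two are nonzero. In both cases
\[
\min\big(|F_i-F_j|,|F_i-F_j|^2\big)\le3\sum_a|f^a_i-f^a_j|^2 .
\]
The function $F/r$ equals $0$ on $V_1^-$ and $1$ on $V_r^+$. With Lemma \ref{lem:gamma}, we get
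\begin{equation}\label{eq:energies}
3\sum_a\En_1(f^a)\ge r\,\En_r(F/r)\ge rv\gamma_r\ge\frac{r^2}h\,v\gamma_h\ge c\,\ell^{-2}hv\gamma_h .
\end{equation}

{\it Step 2: from energies to the heat kernel.} Fix $a$, and keep the loads frozen. Let $(\xi_t)_{t\ge0}$ be a stationary discrete-time chain with kernel $P_1$. A {\it passage} is an integer time interval at whose start $\xi$ is in $V_a^-$, at whose end it is in $V_a^+$, and inside which it avoids both sets. By the Dirichlet principle \cite{AF}, a passage starts at a given time with probability
\[
\frac1m\min_f\sum_{i<j}P_1(i,j)(f_i-f_j)^2,
\]
where $f$ has the same boundary values as $f^a$. Since $P_1(i,j)\ge q_{ij}/e$, this is at least $\En_1(f^a)/(em)$. Passages have disjoint interiors, so at most one starts before time $2^\ell$ and ends after it. By the choice of $\ell$, $2^\ell\En_1(f^a)/(em)\ge2$. The expected number of passages inside $[0,2^\ell]$ is thus at least $2^\ell\En_1(f^a)/(2em)$.

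Each of these passages splits into at most $2\ell$ dyadic intervals. Over the passage, the load seen by $\xi$, truncated to $[k_{a-1},k_a]$, rises by $2\ell+1$. Hence it rises by at least two over one of the dyadic intervals. That interval starts in $B_k$ and ends in $A_k$ for some $k_{a-1}<k<k_a$. Distinct passages give distinct intervals, and there are $2^\ell/s$ dyadic intervals of length $s$. Taking expectations,
\begin{equation}\label{eq:chain}
\sum_{s\in\{1,2,4,\dots,2^\ell\}}\ \frac1s\sum_{k_{a-1}<k<k_a}D_k(s)\ge\frac{\En_1(f^a)}{2e}.
\end{equation}

{\it Step 3: conclusion.} By \eqref{eq:energies} and \eqref{eq:chain}, there is an $s$ such that $\sum_{k_0<k<k_r}D_k(s)\ge c\,s\,\ell^{-3}hv\gamma_h$. Take $\sigma=3s/(p+h)$. All these levels satisfy $s/(2k+1)\le\sigma$, and $X_k$ is nondecreasing. Summing Lemma \ref{lem:level}(a) over them gives the result.
\end{proof}

\subsubsection{Proof of the upper bounds in Theorems \ref{th:all} and \ref{th:sharp}}

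Consider a state with $1\le x\le\Psi<2x$. If it is steep, its speed is at least $x/\theta_x$. Otherwise $x\le C_0m/\Phi^2$, which leaves $O(\ell)$ values of $x$. In that case, a third of the total weight is carried either by the median band or by the other bands that are not steep. There are $O(\ell)$ bands, so one of the following holds.
\begin{itemize}
\item The median band has width at least $cx$. Since $\kappa>p/4$, parts (b) and (c) of Lemma \ref{lem:level} show that the speed is at least
\[
\frac{c\,px}{\min(\ell M,\ \ell\Phi^{-2}+H/x)} .
\]
\item Some other band has weight at least $cx/\ell$ and is not tall. Any of its levels $k$ has $z_k\ge cx/\ell^3$. Since $k\ne\kappa$, we have $D_k(s_0)\ge|A_k||B_k|/(2m)\ge z_k/4$. By parts (a) and (b) of Lemma \ref{lem:level}, the speed is at least
\[
\frac{c\,px}{\ell^4\min(M,\Phi^{-2})} .
\]
\item Some tall band with $h<12/\Phi$ has weight at least $cx/\ell$. By Lemma \ref{lem:gamma}, $\gamma_h/h\ge c\,\Phi^2$. The same lemma gives $(p+h)\gamma_h/h\ge\gamma_p$, on treating the cases $h\ge p$ and $h<p$ separately. By Lemma \ref{lem:tall}, the speed is at least
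\[
c\,\ell^{-4}x\max(\gamma_p,\ p\,\Phi^2).
\]
\end{itemize}
We now apply \eqref{eq:principle} and sum over $x$. Using the first entry of each minimum or maximum, we get $T\le C\Lambda+C\ell^5(1/\gamma_p+M/p)$. Since $\Lambda\le\ell/\Phi\le\ell/\gamma_p$, this is the upper bound in Theorem \ref{th:all}. Using the second entries and $\sum_x1/x\le2$, we get Theorem \ref{th:sharp}.\qed

\subsubsection{Proof of the lower bound in Theorem \ref{th:all}}

Here $p$ is an integer. Let $S,R,f$ attain $\gamma_p$. Define $\psi(y)=y^2/2$ for $|y|\le1$, and $\psi(y)=|y|-1/2$ otherwise. Let $F$ minimize $\sum_{\{i,j\}}q_{ij}\psi(F_i-F_j)$ among the real vectors equal to $2p$ on $S$ and to $0$ on $R$, and call the minimum $\Gamma$. By truncation we may assume that $0\le F\le2p$. Comparison with $2pf$ gives $\Gamma\le2p\,\En_p(f)$.

Put $J_{ij}=\psi'(F_i-F_j)\in[-1,1]$ and $d_i=\sum_{j\ne i}q_{ij}J_{ij}$. Then $d_i\ge0$ on $S$, $d_i\le0$ on $R$, and $d_i=0$ elsewhere by minimality. Since $y\psi'(y)\le2\psi(y)$,
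\begin{equation}\label{eq:flux}
2p\sum_{i\in S}d_i=\sum_id_iF_i=\sum_{\{i,j\}}q_{ij}J_{ij}(F_i-F_j)\le2\Gamma .
\end{equation}

Start with load $2p$ on $S$, load $0$ on $|S|$ servers of $R$, and load $p$ elsewhere. No load ever exceeds $2p$. The quantity
\[
Y=\sum_i(N_i-p)F_i-\frac12\sum_i(N_i-p)^2
\]
starts at $p^2|S|$ and vanishes at balance. A move from $i$ to $j$ lowers it by $(F_i-F_j)-(N_i-N_j-1)$.

Let $g(k)=k(k+1)/2$. If $N_i>N_j$, then $g(N_i)-g(N_j)-N_i$ lies between $0$ and $N_i(N_i-N_j-1)$. Together with $y\le\psi'(y)+\psi(y)$, this gives
\[
N_i\big[(F_i-F_j)-(N_i-N_j-1)\big]\le J_{ij}\big(g(N_i)-g(N_j)\big)+2p\,\psi(F_i-F_j).
\]
Multiply by $q_{ij}$ and sum over the edges, each oriented from the larger load to the smaller. By \eqref{eq:flux}, the drift of $-Y$ is at most
\[
\sum_id_i\,g(N_i)+2p\Gamma\le g(2p)\frac\Gamma p+2p\Gamma\le5p\Gamma\le10p^2\gamma_p|S| .
\]
Optional stopping yields $\E[\tau]\ge1/(10\gamma_p)$.

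For the other bound, consider the states with one load $p+1$, one load $p-1$, and all other loads equal to $p$. The two exceptional positions jump to ordinary servers at rates $(p+1)q_{ij}$ and $pq_{ij}$ respectively. When they are at $i$ and $j$, balance is reached at rate $(p+1)q_{ij}$. This killed chain is symmetric, and its Dirichlet form is at most $p+1$ times the one defining $M$. Start it from a nonnegative principal eigenvector, normalized to be a probability distribution. Then $\tau$ is exponential with mean at least $M/(p+1)$.\qed

\subsubsection{Proof of Corollary \ref{cor}}

Part (i) follows from Theorems \ref{th:all} and \ref{th:sharp}, since $\gamma_p\le\Phi$ and $H\le4m/\Phi^2$.

In (ii) we have $\Lambda=O(\log m)$ and $H+\ell^5\Phi^{-2}=O(m)$, which gives the upper bound. On every network, $T\ge M/(p+1)\ge cm^2/n$. As observed in \cite{GLMPS}, a server that initially holds all the clients needs mean time at least $\sum_{k=p+1}^n1/k\ge c\log m$ to reach load $p$.

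On the torus, $\phi(v)\ge c_dv^{-1/d}$ for a constant $c_d>0$ \cite{BL}, so $\Lambda=O(L)$. Moreover $H=O(m)$ for $d\ge3$, and $H=O(L^2\log L)$ for $d\le2$ \cite{LP}. Theorem \ref{th:sharp} gives the upper bounds in (iii). For the lower bound of order $L$, put all the clients at the origin. The sum of their distances to the origin grows at rate at most $n$, and at balance it is at least $cnL$.\qed

\subsubsection{Proof of Theorem \ref{th:strict}}

By Lemma \ref{lem:steep} and \eqref{eq:principle}, strict RLS reaches a state with $\Psi\le2C_0m/\Phi^2$ in expected time at most $C\Lambda$. From then on we use $\Xi=\sum_{k\ge1}E_k/k$.

Outside the Nash equilibria, some edge has $N_i\ge N_j+2$. A move along it occurs at rate at least $q_*N_i$ and crosses level $N_i-1$. So the drift of $\Xi$ is at most $-q_*$, and the remaining expected time is at most $\Xi/q_*$.

The levels $k>p/2$ contribute at most $2\Psi/p$ to $\Xi$. Each level $k\le p/2$ contributes at most $|B_{\lfloor p/2\rfloor}|$, which is at most $8\Psi/p^2$ by \eqref{eq:low}. Hence $\Xi\le6\Psi/p$.\qed

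\section{Open systems}

Clients now arrive at the servers according to independent Poisson processes of rates $\lambda_i\ge0$. Their service requirements are independent and exponential with unit mean. We write $\sum_i\lambda_i=\rho m$ and $\varepsilon=1-\rho$, and assume that $0<\rho<1$.

The system is {\it stable} if it empties in finite mean time from every state. It then has a unique stationary distribution, and by Little's law the mean sojourn time is $W=\E\|N\|/(\rho m)$. Let $W^*$ be the supremum of $W$ over the arrival vectors of load $\rho$.

\subsection{Stability and sojourn times}

\begin{theorem}\label{th:open}
On every network, RLS and strict RLS are stable for all arrival vectors with $\rho<1$. If $3/4\le\rho<1$, both satisfy
\[
c\Big(\frac1{m(1-\rho)}+\frac1\Phi\Big)\le W^*\le C\Big(\frac1{m(1-\rho)}+\frac\ell\Phi\Big).
\]
\end{theorem}

RLO is also stable for all $\rho<1$ \cite{GLMPS}, but its sojourn times can be much longer.

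\begin{proposition}\label{prop:rlo}
On every network and for $3/4\le\rho<1$, RLO has $W\ge2\trel/3$ when all clients enter at a suitable single server.
\end{proposition}

\noindent\emph{Remarks}
\begin{enumerate}
\item The term $1/(m(1-\rho))$ is the mean sojourn time at a single server of capacity $m$. Up to a constant factor, locality thus costs an additive term $\ell/\Phi$, which depends neither on the load nor on where the clients enter.
\item The factor $\ell$ cannot be removed in general. On an expander of bounded degree, let all clients enter at one server, and let $\delta_i$ be the distance from it to $i$. The stationarity of $\sum_i\delta_iN_i$ gives $\E\|N\|\ge\sum_i\delta_i\P(N_i>0)$. On average at least $3m/4$ servers are busy, and half of the servers have $\delta_i=\Omega(\log m)$. Hence $W^*=\Theta(1/(m(1-\rho))+\log m)$ on these graphs for $\rho\ge3/4$.
\end{enumerate}

\subsection{Proofs}

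Let $I$ be the number of idle servers. The main step is to show that a well populated system has few idle servers a short time later, whatever the initial positions of its clients.

\begin{lemma}\label{lem:idle}
Let $b=\lceil C_2\Phi^{-1}\log(m/(\varepsilon\Phi))\rceil$, where $C_2$ is a large universal constant. Under both versions of RLS, every initial state with $\|N(0)\|\ge40mb$ satisfies $\E[I(2b)]\le\varepsilon m/2$.
\end{lemma}

\begin{proof}
The rate of moves from $i$ to $j$ is nondecreasing in $N_i$ and nonincreasing in $N_j$. Couple two systems with $N\le N'$ so that they make each transition together at the smaller of the two rates. If $N_i=N_i'$, a move or departure out of $i$ cannot occur in $N'$ alone, provided that $N$ has departures whenever $N'$ does. If $N_j=N_j'$, a move into $j$ cannot occur in $N$ alone. It follows that the {\it drained} system, which has departures but no arrivals, can be coupled to stay below the open system with the same initial state. It can also be coupled to stay below the closed system. It suffices to prove the lemma for the drained system. Let $\beta_k$ be its number of servers of load at most $k$.

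\smallskip
{\it Step 1: most servers are well loaded.} Consider the closed system, in which $p\ge40b$. For large $C_2$ we have $mp^2/32\ge C_0m/\Phi^2$. By Lemma \ref{lem:steep}, the drift of $\Psi$ is at most $-c\,\Phi\Psi$ while $\Psi>mp^2/32$. Since $\Psi$ is nonincreasing and $\Psi(0)\le m^2p^2$,
\[
\P\big(\Psi(b)>mp^2/32\big)\le32\,m\,e^{-c\Phi b}.
\]
Outside this event, \eqref{eq:low} shows that at all times after $b$, at most $m/4$ servers of the closed system have load at most $p/2-1$.

The number of departures from the drained system in $[0,2b]$ is dominated by a Poisson variable of mean $2mb$. It exceeds $4mb$ with probability at most $e^{-cmb}$. If it does not, at most $m/4$ servers have loads differing by $16b$ or more in the two systems. Note that $p/2-1-2b\ge16b$. So if $\sigma$ is the first time $t\ge b$ at which $\beta_{2b}>m/2$, then
\begin{equation}\label{eq:sigma}
\P(\sigma\le2b)\le33\,m\,e^{-c\Phi b}.
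\end{equation}

{\it Step 2: the remaining servers fill up.} In the drained system, let
\[
Z=\sum_{k=b}^{2b}\omega_kU_k,\qquad\omega_k=(1-\Phi/2)^{k-b}.
\]
Then $bI\le Z\le4bm/\Phi$. Suppose that $\beta_{2b}\le m/2$. Departures raise $U_k$ at rate at most $\beta_k$. Crossings lower it at rate at least
\[
b\,Q(A_k,B_k)\ge b\big(\Phi\beta_k-(\beta_k-\beta_{k-1})\big).
\]
Summation by parts gives
\[
\sum_{k=b}^{2b}\omega_k(\beta_k-\beta_{k-1})\le\frac\Phi2\sum_{k=b}^{2b}\omega_k\beta_k+me^{-\Phi b/2}.
\]
Since $b\Phi\ge4$ and $U_k\le2b\beta_k$, the drift of $Z$ is at most
\[
\Big(1-\frac{b\Phi}2\Big)\sum_{k=b}^{2b}\omega_k\beta_k+bm\,e^{-\Phi b/2}\le-\frac\Phi8Z+bm\,e^{-\Phi b/2}.
\]
We integrate this over $[b,2b]$ for the process killed at $\sigma$, and obtain $\E[Z(2b);\sigma>2b]\le12bm\Phi^{-1}e^{-\Phi b/8}$. With \eqref{eq:sigma},
\[
\E[I(2b)]\le12m\Phi^{-1}e^{-\Phi b/8}+33m^2e^{-c\Phi b}.
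\]
Since $\varepsilon\Phi/m\le1/2$, this is at most $\varepsilon m/2$ when $C_2$ is large enough.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:open}}

{\it Stability.} We have
\[
\E\|N(t)\|-\|N(0)\|=-\varepsilon mt+\int_0^t\E[I(u)]\,du .
\]
Take $t=8b/\varepsilon$. Departures occur at rate at most $m$. So as $\|N(0)\|\to\infty$, the population stays above $40mb$ during $[0,t]$ with probability tending to one. By Lemma \ref{lem:idle} and the Markov property, the right-hand side is then at most $-8bm+2bm+4bm+o(1)$. By Foster's criterion, a finite set of states is reached in finite mean time. The empty state is accessible from every state, and stability follows.

\smallskip
{\it Upper bound.} Consider the stationary regime. For $y\ge1$, the flow from $\|N\|=y-1$ to $\|N\|=y$ equals the reverse flow:
\[
\rho m\,\P(\|N\|=y-1)=\E[m-I;\ \|N\|=y].
\]
Summing over all $y\geq 1$ gives $\E[I]=\varepsilon m$. Let $N^{(a)}=\min(\|N\|,a)$ for an integer $a\ge1$. Summing over $y>u$, and then over $0\le u<a$, gives
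\begin{equation}\label{eq:balance}
\varepsilon m\,\E[N^{(a)}]=\rho m\,\P(\|N\|<a)+\E[I\,N^{(a)}].
\end{equation}
Let $\mathcal A$ be the number of arrivals in $[0,2b]$. Its mean and variance are at most $2mb$, so $\E[(\mathcal A-4mb)^+]\le1/4$. Moreover,
\[
N^{(a)}(2b)\le N^{(a)}(0)\,\mathbf 1_{\{\|N(0)\|\ge40mb\}}+44mb+(\mathcal A-4mb)^+ .
\]
Multiply by $I(2b)$, take expectations, and apply Lemma \ref{lem:idle}:
\[
\E[I\,N^{(a)}]\le\frac{\varepsilon m}2\,\E[N^{(a)}]+44\,\varepsilon m^2b+\frac m4 .
\]
Inserting this in \eqref{eq:balance} and letting $a\to\infty$, we get $\E\|N\|\le3/\varepsilon+88mb$. Finally,
\[
\log\frac m{\varepsilon\Phi}=\log\frac{m^2}{\Phi^2}+\log\frac\Phi{m\varepsilon}\le2\ell+\frac\Phi{m\varepsilon},
\]
so $b\le C(\ell/\Phi+1/(m\varepsilon))$. This proves the upper bound.

\smallskip
{\it Lower bound.} By \eqref{eq:balance}, $W\ge1/(m\varepsilon)$. Since $\E\|N\|\ge m-\E[I]$, we also have $W\ge1$. It remains to show that $W^*\ge1/(24\Phi)$ when $\Phi\le1/24$.

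Let $S$ attain $\Phi$. Let clients arrive only in $S$, at rate $\alpha=\rho m/|S|\ge3/2$ per server. Denote by $\nu_k$ the stationary mean fraction of the servers of $S$ with load at most $k$, and consider $\sum_{i\in S}(k-N_i)^+$. An arrival at a server of load at most $k-1$ lowers this sum by one. Moves within $S$ or into $S$ do not raise it. A departure from $S$, or a move out of $S$, raises it only if the server concerned has load at most $k$. Such moves have total rate at most $k\Phi|S|$. By stationarity,
\[
\alpha\nu_{k-1}\le\nu_k+k\Phi\qquad(k\ge1).
\]
We iterate this inequality and use $\alpha-1\ge\alpha/3$:
\[
\nu_k\le\Phi\sum_{a\ge1}(k+a)\alpha^{-a}\le\frac{(3k+9)\Phi}\alpha .
\]
For $k=\lfloor\alpha/(12\Phi)\rfloor$ this is at most $1/4+6\Phi\le1/2$. Hence $\E\|N\|\ge(k+1)|S|/2\ge\rho m/(24\Phi)$.\qed

\subsubsection{Proof of Proposition \ref{prop:rlo}}

Take $f$ with $Qf=-f/\trel$, normalized so that $\max_i|f_i|=f_o=1$ for some server $o$. Then $\sum_if_i=0$. Let all clients enter at $o$. We may assume that $\E\|N\|<\infty$. The stationarity of $\sum_if_iN_i$ gives
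\[
\frac1{\trel}\,\E\Big[\sum_if_iN_i\Big]=\rho m-\sum_if_i\,\P(N_i>0)=\rho m+\sum_if_i\,\P(N_i=0)\ge(2\rho-1)m,
\]
where we used $\E[I]=\varepsilon m$. Therefore $W\ge(2-1/\rho)\trel\ge2\trel/3$.\qed

\section{Related work}

On the complete graph, the balancing time of RLS was bounded by Goldberg \cite{Goldberg}, improved in \cite{GLMPS}, and settled in \cite{BKLM}. The analysis in \cite{BKLM} rests on a coupling that sorts the servers by load, which a network does not allow. The overflow and underflow, and the state with one excess client and one missing client, already appear in \cite{GLMPS}.

Selfish load balancing on graphs was studied by Berenbrink, Hoefer and Sauerwald \cite{BHS}, and by Adolphs and Berenbrink \cite{AB}. Their clients act simultaneously and damp their moves, so that the mean flow is that of diffusion. For identical servers and large $n$, the bounds of \cite{AB} are $O(\trel\log(n/m))$ rounds for an approximate equilibrium, and $O(m\Delta\trel)$ further rounds for an exact one. Those papers also treat server speeds and client weights, which we do not. Square-root accelerations of diffusion are known through second-order schemes \cite{MGS} and lifted Markov chains \cite{CLP}. These use memory and are tuned to the network, whereas RLS needs neither.

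Bounds linear in the inverse expansion go back to Aiello et al.\ \cite{AAMR} and Ghosh et al.\ \cite{Ghosh}, for algorithms that send one token per edge and per step. Their running time grows linearly with the initial imbalance, and they leave a residual imbalance that depends on the graph. The use of expansion on level sets in Lemma \ref{lem:steep}, and the geometric weights in Lemma \ref{lem:idle}, follow ideas from that work. The parameter $\Lambda$ is a first-power analogue of the conductance integral of Lov\'asz and Kannan \cite{LK}.

Negatively correlated random walks of tokens were used for discrete averaging by Sauerwald and Sun \cite{SS}. They also appear in the work of Berenbrink et al.\ \cite{BEFHKKS}, who reach discrepancy three within the spectral time bound. Meeting times are a standard tool for quantized consensus \cite{KBS,EB}. Lemma \ref{lem:level} adapts both ideas to rates that depend on the load, by giving each level its own pair of exclusion processes.

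In open systems, the stability of RLO was proved in \cite{ST,GLMPS}, and that of strict RLS on the complete graph in \cite{GLMPS}. Borst and Simatos \cite{BS} studied RLO in heavy traffic on a fixed network. Dynamic averaging on general graphs is analyzed in \cite{BHHKR}, in terms of load differences. We know of no earlier bound on the sojourn time under RLS that is uniform in the network, the load and the arrival pattern.

\section{Conclusion}

For identical servers and symmetric sampling rates, we have determined the worst-case balancing time of RLS on every network, up to a polylogarithmic factor, when $m$ divides $n$. On expanders and on tori of fixed dimension at least three, we have found its exact order. In open systems of load at least $3/4$, we have determined the worst-case mean sojourn time up to a logarithmic factor. Large closed systems and open systems are both governed by the conductance under RLS, while load-oblivious migration pays the relaxation time.

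Several questions remain. We have not tried to optimize the factor $\ell^5$, and we do not know whether the logarithm in Theorem \ref{th:open} is needed on tori. When $m$ does not divide $n$, the last stage of balancing can be faster, and our lower bounds do not cover this case. Servers of unequal speeds and asymmetric sampling rates will need another approach, since the coupling of Lemma \ref{lem:level} relies on exact ties and on symmetry.

\end{document}
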